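# Quadratic optimization over the simplex at the cost of a clique search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We first show that, for every fixed $r\ge3$, a quadratic form can be optimized over the standard simplex in $R^n$ with relative accuracy $1/r$ by $O(\log n)$ searches for an $r$-clique in unweighted graphs with $rn$ vertices. By the recent bound $\omega\le 9/4$ on the matrix multiplication exponent, this takes at most $n^{3r/4+1/2+o(1)}$ arithmetic operations, against $n^r$ for the regular grid. Accuracy $1/3$ takes $n^{9/4+o(1)}$ operations. We then prove that the least exponent of $n$ needed to find a point of accuracy $\varepsilon$ is $(\gamma_*+o(1))/\varepsilon$ as $\varepsilon\to0$. Here $\gamma_*\le 3/4$ is the exponent, per clique vertex, of finding a clique in a graph known to contain a much larger one. The value of $\gamma_*$ remains open.

## 1 Introduction

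Nesterov [1] proved that a quadratic form can be optimized over the standard simplex with relative accuracy $\frac23$, and even $\frac12$, in $O(n^2)$ operations. Bomze and de Klerk [2] then showed that the regular grid with denominator $r$, which has $\Theta(n^r)$ points for fixed $r$, gives accuracy $1/r$. A probabilistic proof appeared in [3]. Later work treated polynomials of fixed degree [4] and gave the rate $O(1/r^2)$ with a constant depending on the instance [5]. As far as we know, enumeration of the grid has remained the fastest published method with a worst-case guarantee (see the account in [6]). In this paper we lower its exponent by a constant factor, and we identify the graph problem on which any further asymptotic gain depends.

We measure accuracy as in [1]. Let $f_*$ and $f^*$ be the minimal and maximal values of $f$ on the feasible set. A number $\psi$ approximates $f_*$ with *relative accuracy* $\varepsilon$ if
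$$|\psi-f_*|\le\varepsilon(f^*-f_*).$$
A feasible point $x$ has accuracy $\varepsilon$ if $f(x)$ does. We speak only of minimization, since maximization is obtained by changing the sign of $f$.

Arithmetic operations and comparisons have unit cost. Except in Theorem 5, the accuracy is fixed and the constants in $O(\cdot)$ may depend on it. A cost $n^{\beta+o(1)}$ means $O(n^{\beta'})$ for every $\beta'>\beta$. All our reductions are deterministic. The bounds on exponents remain valid if bounded-error randomized algorithms are admitted throughout.

Minimization over the grid is a minimum-weight $r$-clique problem. For polynomially bounded integer weights, the new algorithms of [7, 8] solve it slightly faster than enumeration, in about $n^{2.98}$ operations for $r=3$. Unweighted cliques can be found much faster, by the method of Nešetřil and Poljak [9]. A standard way to use this is to round the weights, as in Zwick [10], and to guess them pair by pair, as in Williams [11]. We have not seen this written down for the simplex, but it readily gives accuracy $1/r+\delta$ for fixed $\delta>0$, and we claim no credit for the device.

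Our contribution rests on two further facts about the minimizer. The first (Lemma 4) removes the loss $\delta$, so that the full guarantee of the grid is obtained at the cost of an unweighted search. The second (Lemma 6) shows that, asymptotically, it is enough to search in graphs containing a clique much larger than the one required. The converse reduction is the classical one of Motzkin and Straus [12].

The following remark converts our basic inequality into two-sided bounds.

**Lemma 1** *Let $r\ge2$, $d\le f^*$ and $f_*\le\psi\le f_*+\frac1r(d-f_*)$. Then $\psi$ has relative accuracy $\frac1r$, and*
$$\psi-\tfrac{1}{r-1}(d-\psi)\le f_*\le\psi .$$
*The number $\psi-\frac1{2r-1}(d-\psi)$ has relative accuracy $\frac1{2r-1}$.*

(The first two claims restate the hypothesis. The error of the last number is $[2r(\psi-f_*)-(d-f_*)]/(2r-1)$, and the numerator is at most $d-f_*$ in absolute value.)

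Section 2 proves the main bound for the simplex. Section 3 compares it with a clique problem from below, and Section 4 determines the optimal exponent in terms of that problem. Section 5 deals with polytopes, the boundary of the $l_1$-ball, and accuracies which vary with $n$.

## 2 Faster bounds for the simplex

Let $Q$ be a symmetric $n\times n$ matrix, $e$ the all-ones vector, and $e_i$ the coordinate vectors. Our problem is
$$\text{find } f_*=\min_{x\in\Delta} f(x),\qquad f(x)=\langle Qx,x\rangle,\quad \Delta=\{x\ge0:\ \langle e,x\rangle=1\}. \tag{1}$$
Let $\Delta_r$ be the set of $x\in\Delta$ for which $rx$ is integral. Put
$$d^*=\max_i Q^{(i,i)},\quad d_*=\min_i Q^{(i,i)},\quad q_*=\min_{i,j}Q^{(i,j)},\quad D=d^*-f_* .$$
Then $f_*\le d_*\le d^*\le f^*$. If $D=0$, every vertex is optimal, so in the proofs we assume $D>0$.

**Theorem 1** *Let $r\ge3$ and $m=r(r-1)/2$. One can compute a point $\bar x\in\Delta_r$ with*
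$$f(\bar x)\le f_*+\tfrac1r(d^*-f_*) \tag{2}$$
*by at most $(24m^2)^m(\lceil\log_2n\rceil+1)$ searches for an $r$-clique in graphs with $rn$ vertices, and $O(n^2\log n)$ other operations. In particular, $\bar x$ has relative accuracy $\frac1r$.*

For a tuple of indices $I=(i_1,\dots,i_r)$, with repetitions allowed, define
$$x_I=\frac1r\sum_a e_{i_a},\qquad p(I)=\frac1m\sum_{a<b}Q^{(i_a,i_b)} .$$
We call the $m$ numbers $Q^{(i_a,i_b)}$, $a<b$, the *entries* of $I$. Expanding the square gives
$$f(x_I)\le\left(1-\tfrac1r\right)p(I)+\tfrac1r d^* . \tag{3}$$
Hence any tuple with $p(I)\le f_*$ yields (2). Such a tuple exists, because $p(I)$ has mean $f_*$ when the indices are drawn independently from a minimizer. This is the known proof of the grid bound [2, 3].

We shall find such a tuple without minimizing $p$. Four lemmas are needed, the first of which is contained in [1].

**Lemma 2** *The number $L=d^*-q_*$ satisfies $D\le L\le2D$.*

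**Proof:**
Every value of $f$ on $\Delta$ is an average of elements of $Q$, so $f_*\ge q_*$. If $q_*=Q^{(i,j)}$, then $f_*\le f(\frac12(e_i+e_j))\le\frac12(d^*+q_*)$. □

Fix a minimizer $x_*$ of (1), with support $S$. Let $G$ be the matrix with elements
$$G^{(i,j)}=Q^{(i,j)}-f_*,\qquad i,j\in S .$$
We regard vectors supported in $S$ as vectors indexed by $S$. The next lemma records the usual optimality conditions.

**Lemma 3** *We have $Gx_*=0$, $G\succeq0$, and $|G^{(i,j)}|\le D$ for all $i,j\in S$.*

**Proof:**
Let $h$ be supported in $S$. For small $|t|$, the vector $x_*+th$ is a positive multiple of a point of $\Delta$. Therefore $\langle G(x_*+th),x_*+th\rangle\ge0$, with equality at $t=0$. This gives $\langle Gx_*,h\rangle=0$ and $\langle Gh,h\rangle\ge0$. The last claim follows from $G\succeq0$ and $G^{(i,i)}\le D$. □

For $I\in S^r$ put $\rho(I)=\max_{a<b}|G^{(i_a,i_b)}|$. The key fact is that some tuple lies below $f_*$ by a margin proportional to its own $\rho$. Its entries therefore have to be known only to a precision proportional to $\rho$.

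**Lemma 4** *If $d_*>f_*$, there is a tuple $I_*\in S^r$ with*
$$p(I_*)\le f_*-\frac{\rho(I_*)}{4m^2}-\frac{d_*-f_*}{4mn}. \tag{4}$$

**Proof:**
Draw $i_1,\dots,i_r$ independently from the distribution $x_*$, and put
$$Z=\sum_{a<b}G^{(i_a,i_b)}=m\,(p(I)-f_*),\qquad A=E\,|G^{(i_1,i_2)}| .$$
Since $Gx_*=0$, the sum $Z$ is a degenerate U-statistic in the sense of Hoeffding [13]. That is,
$$EZ=0,\qquad E[Z\mid i_1,i_2]=G^{(i_1,i_2)} .$$
Jensen's inequality gives $E|Z|\ge A$. Hence $E\max\{-Z,0\}=\frac12E|Z|\ge\frac12A$.

Bounding the maximum by the sum, we also have $E\rho(I)\le mA$. Keeping only the event $i_1=i_2$, we get
$$A\ge\sum_{i\in S}(x_*^{(i)})^2G^{(i,i)}\ge\frac{d_*-f_*}{n}.$$
Consequently,
$$E\Big[\max\{-Z,0\}-\frac{\rho(I)}{4m}\Big]\ge\frac A4\ge\frac{d_*-f_*}{4n}>0 .$$
Take a tuple for which the bracket is at least its mean. For this tuple $Z<0$, and division by $m$ gives (4). □

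**Lemma 5** *Let $J$ be an interval of length $3\lambda$. By $(24m^2)^m$ searches for an $r$-clique in graphs with $rn$ vertices, and $O(n^2)$ other operations, we can form a list of tuples with the following property. For every tuple $I$ whose entries all lie in $J$, the list contains a tuple $I'$ with*
$$p(I')\le p(I)+\frac{\lambda}{8m^2}.$$

**Proof:**
Cut $J$ into $24m^2$ closed intervals of length $\lambda/(8m^2)$. Assign one of them, $J_{ab}$, to each pair $a<b$. For each assignment, form the graph with vertices $(a,i)$, $1\le a\le r$, $1\le i\le n$. Join $(a,i)$ to $(b,j)$, where $a<b$, when $Q^{(i,j)}\in J_{ab}$.

The $r$-cliques of this graph are exactly the tuples whose entries lie in the assigned intervals. Add one of them to the list, if any exists. Every $I$ with entries in $J$ is a clique for some assignment. Each entry of the tuple listed for that assignment differs from the corresponding entry of $I$ by at most $\lambda/(8m^2)$. □

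Neither $f_*$ nor $\rho(I_*)$ is known, so we approach both by halving the scale.

**Proof of Theorem 1.** Put $L_\ell=2^{-\ell}L$ and $\bar\ell=\lceil\log_2n\rceil$. Let $I_0=(i,\dots,i)$, where $Q^{(i,i)}=d_*$. For $\ell=0,\dots,\bar\ell$, perform the following steps.

1. Put $\theta_\ell=p(I_\ell)$.
2. Apply Lemma 5 to the interval $J_\ell=[\theta_\ell-2L_\ell,\ \theta_\ell+L_\ell]$.
3. Let $I_{\ell+1}$ minimize $p$ among $I_\ell$ and the listed tuples.

Return the better of the points $x_{I_0}$ and $x_{I_{\bar\ell+1}}$. The cost is as stated.

If $d_*-f_*\le D/r$, then $x_{I_0}$ satisfies (2). Assume therefore that $d_*-f_*>D/r$. By (3), it suffices to show that $\theta_{\bar\ell+1}:=p(I_{\bar\ell+1})\le f_*$.

Suppose this fails. The values $\theta_\ell$ do not increase, so all of them exceed $f_*$. Take $I_*$ from Lemma 4 and write $\rho=\rho(I_*)$. We prove by induction that, for $0\le\ell\le\bar\ell$,
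$$\theta_\ell\le f_*+L_\ell,\qquad \rho\le L_\ell. \tag{5}$$

For $\ell=0$ this follows from Lemmas 2 and 3. If (5) holds for some $\ell$, the entries of $I_*$ lie in $[f_*-L_\ell,f_*+L_\ell]$. This interval is contained in $J_\ell$, since $f_*<\theta_\ell\le f_*+L_\ell$. By Lemmas 4 and 5,
$$f_*<\theta_{\ell+1}\le f_*-\frac{\rho}{4m^2}-\frac{D}{4mrn}+\frac{L_\ell}{8m^2}. \tag{6}$$
It follows that $\rho<L_\ell/2$ and $\theta_{\ell+1}\le f_*+L_\ell/2$. This is (5) for $\ell+1$.

Thus (6) holds also for $\ell=\bar\ell$. But $L_{\bar\ell}\le2D/n$, and $m\ge r$ because $r\ge3$. Hence
$$\frac{L_{\bar\ell}}{8m^2}\le\frac{D}{4m^2n}\le\frac{D}{4mrn},$$
which contradicts (6). □

Lemma 1 with $d=d^*$ now gives a computable interval for $f_*$. The same formula with $r=2$ is the bound in Theorem 2 of [1].

Let $\tau_r$ be the infimum of the numbers $\beta\ge2$ such that $r$-cliques in $N$-vertex graphs can be detected in $O(N^\beta)$ operations. Finding a clique has the same exponent: split the vertices into $r+1$ nearly equal parts, delete a part whose removal preserves some $r$-clique, and repeat.

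It is known [9] that $\tau_r\le\omega\lfloor r/3\rfloor+(r\bmod3)$, where $\omega$ is the exponent of matrix multiplication. By the recent preprint [14], $\omega\le9/4$.

**Corollary 1** *For every fixed $r\ge3$, a point of relative accuracy $1/r$ can be found in $n^{\tau_r+o(1)}$ operations, and*
$$\tau_r\le\omega\lfloor r/3\rfloor+(r\bmod3)\le\tfrac34r+\tfrac12 .$$

Any bound $\omega<3$ already improves on the grid for every $r\ge3$. For $r=4$ and $r=5$ one can use rectangular products of shapes $(N,N,N^2)$ and $(N,N^2,N^2)$ [15]. Their exponents are at most $25/8$ and $4$, by results of Uznański and of Amanov, van den Berg and Zuiddam (see [8, Theorem 2.2]). We obtain the following exponents of $n$.

| Relative accuracy | $1/3$ | $1/4$ | $1/5$ | $1/6$ |
|---|---|---|---|---|
| Regular grid [2] | $3$ | $4$ | $5$ | $6$ |
| Theorem 1 | $9/4$ | $25/8$ | $4$ | $9/2$ |

For large $r$, Vassilevska Williams and Zamir [16] have announced the bound $\tau_r\le(\omega/3-c)r$ with an absolute constant $c>0$. Corollary 1 inherits this gain. The constant factors are very large, and we do not suggest that the method is practical.

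## 3 Graph interpretation

We now show that some form of clique search is unavoidable. Let $\alpha(\varepsilon)$ be the infimum of the numbers $\beta\ge2$ such that a point of accuracy $\varepsilon$ in (1) can be computed, for all $Q$, in $O(n^\beta)$ operations.

**Definition 1** *For $2\le t\le k$, let $\gamma(t,k)$ be the infimum of the numbers $\beta\ge2$ such that some algorithm finds, in $O(N^\beta)$ operations, a $t$-clique in every $N$-vertex graph containing a $k$-clique. Put*
$$\gamma(t)=\inf_{k\ge t}\gamma(t,k),\qquad \gamma_*=\inf_{t\ge2}\frac{\gamma(t)}{t}.$$

Clearly $\gamma(t)\le\tau_t$, so $\gamma_*\le\omega/3\le3/4$.

**Theorem 2** *If $r\ge3$ and $\frac1r\le\varepsilon<\frac1{r-1}$, then*
$$\gamma(r)\le\alpha(\varepsilon)\le\tau_r .$$

**Proof:**
The upper bound is Corollary 1. For the lower bound we follow [12]. Fix $k\ge r$ with $\varepsilon+\frac1k<\frac1{r-1}$, and take a graph containing a $k$-clique. Put $Q^{(i,j)}=0$ for adjacent $i,j$, and $Q^{(i,j)}=1$ otherwise, including $i=j$. Then $f^*=1$ and $0\le f_*\le1/k$. So a point $x$ of accuracy $\varepsilon$ satisfies $f(x)<\frac1{r-1}$.

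Scan all pairs of distinct non-adjacent vertices $i,j$. The function $f$ is affine in the direction $e_i-e_j$. If both coordinates are positive, we can therefore move all the weight of one to the other without increasing $f$. Each move costs $O(n)$ and shrinks the support, so the scan costs $O(n^2)$.

The final support is a clique, say of size $s$. Then $\frac1s\le\|x\|^2=f(x)<\frac1{r-1}$, and so $s\ge r$. □

## 4 The optimal exponent

Theorem 2 leaves a gap, because the promise of a large clique might make the search easier. Asymptotically, it is the lower bound that is attained.

**Theorem 3** *For $0<\varepsilon<\frac12$ we have $\alpha(\varepsilon)\ge\gamma_*/\varepsilon$. Moreover,*
$$\lim_{\varepsilon\to0}\ \varepsilon\,\alpha(\varepsilon)=\gamma_* .$$

An algorithm from Definition 1 gives us no control over which $t$-clique it returns. We therefore need a large family of grid points in which *every* $t$ members have a good average. Independent samples from $x_*$ do not suffice, since they may be correlated along a few dominant directions. Stratified sampling removes these correlations. The next lemma is proved in the Appendix.

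**Lemma 6** *For every $k\ge2$ and $\delta\in(0,1)$ there is a number $s_0=s_0(k,\delta)$ with the following property. Let finitely many vectors $v_i$ of a Euclidean space satisfy $\|v_i\|\le1$ and contain the origin in their convex hull. Then for every integer $s\ge s_0$ there are vectors $u_1,\dots,u_k$, each a sum of $s$ of the $v_i$ with repetitions allowed, such that*
$$\|u_a\|^2\le(1+\delta)s,\qquad \langle u_a,u_b\rangle\le\delta s\quad(a\ne b).$$

**Proof of Theorem 3.** For $r=\lceil1/\varepsilon\rceil$, Theorem 2 gives
$$\alpha(\varepsilon)\ge\gamma(r)\ge\gamma_*r\ge\gamma_*/\varepsilon .$$

For the upper bound, fix $2\le t\le k$, $\beta>\gamma(t,k)$, $\delta\in(0,1)$, and an integer $s\ge\max\{2,s_0(k,\delta)\}$.

By Lemma 3, we can write $G^{(i,j)}=D\langle v_i,v_j\rangle$ with $\|v_i\|\le1$ and $\sum_{i\in S}x_*^{(i)}v_i=0$. For $y,y'\in\Delta$ supported in $S$ we have $\langle Qy,y'\rangle=f_*+\langle Gy,y'\rangle$. So Lemma 6 provides points $y_1,\dots,y_k\in\Delta_s$ with
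$$f(y_a)\le f_*+\frac{(1+\delta)D}{s},\qquad \langle Qy_a,y_b\rangle\le f_*+\frac{\delta D}{s}\quad(a\ne b). \tag{7}$$

Both right-hand sides in (7) lie in $[q_*,d^*]$. Put $h=\delta L/(2s)$, so that $h\le\delta D/s$ by Lemma 2, and let
$$\Theta=\{q_*+jh:\ 0\le j\le\lceil2s/\delta\rceil\}.$$

For each pair $\theta,\theta'\in\Theta$ we form a graph. Its vertices are the pairs $(a,y)$ with $1\le a\le k$, $y\in\Delta_s$ and $f(y)\le\theta$. We join $(a,y)$ to $(b,y')$ if $a\ne b$ and $\langle Qy,y'\rangle\le\theta'$. This graph has at most $kn^s$ vertices and is built in $O(n^{2s})$ operations.

Run the algorithm of Definition 1 on the graph, stopping it when its time bound is reached. If it returns a $t$-clique, record the average $x\in\Delta$ of the $t$ corresponding points. Then
$$f(x)\le\tfrac1t\theta+\left(1-\tfrac1t\right)\theta' .$$
Output the best recorded point. Since $|\Theta|$ does not depend on $n$, the total cost is $O(n^{s\beta})$.

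Consider the pair $\theta,\theta'$ obtained by rounding the right-hand sides of (7) up to $\Theta$. Its graph contains the $k$-clique $(1,y_1),\dots,(k,y_k)$, so the algorithm succeeds on it. The recorded point satisfies
$$f(x)-f_*\le\frac1t\cdot\frac{(1+2\delta)D}{s}+\Big(1-\frac1t\Big)\frac{2\delta D}{s}=\frac{1+2t\delta}{ts}\,D .$$

For small $\varepsilon$ we may take $s=\lceil(1+2t\delta)/(t\varepsilon)\rceil$. Then $\alpha(\varepsilon)\le s\beta$, and hence
$$\limsup_{\varepsilon\to0}\ \varepsilon\,\alpha(\varepsilon)\le(1+2t\delta)\frac\beta t .$$
Let $\delta\to0$ and $\beta\to\gamma(t,k)$, and take the infimum over $t$ and $k$. □

**Corollary 2** $\displaystyle\lim_{\varepsilon\to0}\varepsilon\,\alpha(\varepsilon)=\inf_{0<\varepsilon<1/2}\varepsilon\,\alpha(\varepsilon)$.

Thus a fast method for a single accuracy speeds up the whole scheme. For example, suppose that the constant $\frac12$ of [1] could be lowered at all within $O(n^2)$ operations. Theorem 2 would give $\gamma(3)=2$, and then $\alpha(\varepsilon)\le(\frac23+o(1))/\varepsilon$.

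We do not determine $\gamma_*$. By Theorem 3, $\alpha(\varepsilon)=o(1/\varepsilon)$ if and only if $\gamma_*=0$. The lower bound of Chalermsook et al. [17] excludes this under the Gap Exponential Time Hypothesis, but that hypothesis fails in view of the recently announced subexponential algorithms for 3-SAT [18, 19].

## 5 Further extensions

We first carry Theorem 1 over to the other feasible sets studied in [1].

**Theorem 4** *Fix $r\ge3$.*

1. *Let $f(x)=\langle Qx,x\rangle+2\langle b,x\rangle$ and $\mathcal F=\mathrm{Conv}\{z_1,\dots,z_N\}\subset R^n$. A point of $\mathcal F$ with relative accuracy $1/r$ can be found in $N^{\tau_r+o(1)}+O(Nn^2+N^2n)$ operations.*
2. *Let $f(x)=\langle Qx,x\rangle$ and $\mathcal F=\{x\in R^n:\ \sum_i|x^{(i)}|=1\}$. A point of $\mathcal F$ with relative accuracy $1/r$ can be found in $n^{\tau_r+o(1)}$ operations.*

**Proof:**
For Item 1, pass to barycentric coordinates as in [1], and apply Theorem 1 to the matrix with elements $\langle Qz_i,z_j\rangle+\langle b,z_i+z_j\rangle$.

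For Item 2, list the vectors $\pm e_i$ as $z_1,\dots,z_{2n}$, and use the matrix with elements $\langle Qz_i,z_j\rangle$. Call $i$ and $j$ compatible if $z_i\ne-z_j$. The set $\mathcal F$ is the union of the simplices spanned by pairwise compatible vertices. Define $q_*$ as the minimum over compatible pairs, and keep only the edges between compatible indices in Lemma 5.

Lemma 2 holds with the same proof. Apply Lemmas 3 and 4 on a simplex containing a global minimizer. Then the indices of $I_*$ are pairwise compatible, so $I_*$ is not lost. Every tuple found also has pairwise compatible indices, so it defines a point of $\mathcal F$. The rest of the proof of Theorem 1 is unchanged. □

The constant in Theorem 1 grows rapidly with $r$. When $r$ varies with $n$, it is better to spend one more grid point and use the three-way splitting of Williams [11]. Recall that $|\Delta_r|=\binom{n+r-1}{r}$.

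**Theorem 5** *For every $\eta>0$ and all $n,r\ge2$, a point of relative accuracy $1/r$ in (1) can be found in*
$$O\big((n+r)^{C}\,|\Delta_r|^{\omega/3+\eta}\big)$$
*operations. Here $C$ and the implied constant depend only on $\eta$.*

**Proof:**
Put $s=r+1$, $R=f^*-f_*$ and $W=|\Delta_s|\le(n+r)|\Delta_r|$. By (3) and the remark after it, the minimum of $f$ over $\Delta_s$ is at most $f_*+R/s$. Since $\frac1s+\frac1{rs}=\frac1r$, it suffices to minimize over $\Delta_s$ with error $R/(rs)$.

Subtract a multiple of $ee^T$ from $Q$ so that $q_*=0$. By Lemma 2, applied to $Q$ and to $-Q$, the largest element $q^*$ of $Q$ is then at most $4R$.

Encode $x\in\Delta_s$ by a word with $s$ ones and $n-1$ zeros, whose $i$th run of ones has length $sx^{(i)}$ (possibly zero). To a subword of length $l$ with $j$ ones, assign the weight $\binom lj$. Appending a letter multiplies the weight by at most $n+r$. The product of the weights of consecutive pieces of the word is at most $W$.

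Cut off the shortest prefix of weight at least $W^{1/3}$. Do the same with the remainder, taking all of it if no such prefix exists. This splits the word into three possibly empty pieces, each of weight at most $(n+r)W^{1/3}$.

Enumerate the $O((n+r)^4)$ choices of lengths and numbers of ones that meet this bound. For a fixed choice, piece $a$ ranges over at most $(n+r)W^{1/3}$ words and determines its own contribution $y_a\ge0$ to $x$. Any three such pieces give a point $x=y_1+y_2+y_3\in\Delta_s$, and
$$f(x)=g(y_1,y_2)+g(y_2,y_3)+g(y_3,y_1),\qquad g(y,y')=\langle Qy,y+2y'\rangle .$$
Each of the three terms lies in $[0,q^*]$.

Cut this interval into $12rs$ equal parts. For every triple of parts, search for a triangle in the corresponding tripartite graph, as in Lemma 5. The best point found is within $3q^*/(12rs)\le R/(rs)$ of the grid minimum. There are polynomially many searches in $n+r$, each in a graph with at most $3(n+r)W^{1/3}$ vertices. Since $\tau_3\le\omega$, the bound follows. □

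## References

[1] Yu. Nesterov, "Global quadratic optimization on the sets with simplex structure," CORE, February 1999.

[2] I.M. Bomze and E. de Klerk, "Solving standard quadratic optimization problems via linear, semidefinite and copositive programming," *Journal of Global Optimization*, 24 (2002) 163–185.

[3] Yu. Nesterov, "Random walk in a simplex and quadratic optimization over convex polytopes," CORE Discussion Paper 2003/71.

[4] E. de Klerk, M. Laurent and P.A. Parrilo, "A PTAS for the minimization of polynomials of fixed degree over the simplex," *Theoretical Computer Science*, 361 (2006) 210–225.

[5] E. de Klerk, M. Laurent and Z. Sun, "An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution," arXiv:1407.2108.

[6] M. Bernasconi, M. Castiglioni, A. Celli and G. Farina, "A unifying framework for quasi-polynomial optimization of fixed-degree polynomials," arXiv:2607.25693.

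[7] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783.

[8] K. Bringmann and E. Gorbachev, "Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations," arXiv:2612.27091.

[9] J. Nešetřil and S. Poljak, "On the complexity of the subgraph problem," *Commentationes Mathematicae Universitatis Carolinae*, 26 (1985) 415–419.

[10] U. Zwick, "All pairs shortest paths using bridging sets and rectangular matrix multiplication," *Journal of the ACM*, 49 (2002) 289–317.

[11] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoretical Computer Science*, 348 (2005) 357–365.

[12] T.S. Motzkin and E.G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, 17 (1965) 533–540.

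[13] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, 19 (1948) 293–325.

[14] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, October 2026.

[15] F. Eisenbrand and F. Grandoni, "On the complexity of fixed parameter clique and dominating set," *Theoretical Computer Science*, 326 (2004) 57–67.

[16] V. Vassilevska Williams and O. Zamir, "The $k$-Clique Hypothesis is dead, for good," arXiv:2611.09764. The bound is quoted from arXiv:2612.26260, footnote 1.

[17] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan, "From Gap-ETH to FPT-inapproximability: clique, dominating set, and more," *SIAM Journal on Computing*, 49 (2020) 772–810.

[18] OpenAI, "The Exponential Time Hypothesis is false," preprint, github.com/openai/math, October 2026.

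[19] Claude (Anthropic), "A $2^{o(n)}$ time algorithm for 3-SAT," preprint hexagon:2610.00577, October 2026.

## Appendix: Proof of Lemma 6

Put $\eta=\delta^2/(30k^2)$. Let $V$ be a random vector taking its values among the $v_i$, with $EV=0$. Its covariance matrix $\Sigma$ has trace at most 1.

**1. Stratification.** Let $P$ be the orthogonal projector onto the span of the eigenvectors of $\Sigma$ with eigenvalues greater than $\eta$. Its rank is at most $1/\eta$. So the unit ball in its range can be partitioned into at most $M$ cells of diameter at most $\sqrt\eta$, where $M$ depends only on $\eta$.

Let $w_c$ be the probability that $PV$ lies in cell $c$, and discard the cells with $w_c=0$. Let $\mu_c$ and $C_c$ be the mean and covariance of $V$ conditioned on this event. Then
$$\sum_cw_c\mu_c=0,\qquad \|\mu_c\|\le1,\qquad \operatorname{tr}C_c\le1,\qquad \operatorname{tr}(PC_cP)\le\eta .$$

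The matrix $C=\sum_cw_cC_c$ satisfies $0\preceq C\preceq\Sigma$. For every vector $y$, therefore,
$$\langle Cy,y\rangle\le2\langle CPy,Py\rangle+2\langle C(y-Py),y-Py\rangle\le2\eta\|Py\|^2+2\eta\|y-Py\|^2 .$$
Thus $\|C\|\le2\eta$ in the operator norm.

**2. One block.** Assume $s\ge\max\{M,4\}/\eta$. Choose integers $s_c\ge0$ with $\sum_cs_c=s$ and $|s_c-sw_c|\le1$. Let $u$ be a sum of $s$ independent vectors, of which $s_c$ follow the law of $V$ conditioned on cell $c$.

The mean $\mu=Eu=\sum_c(s_c-sw_c)\mu_c$ has norm at most $M$. The covariance $B=\sum_cs_cC_c$ satisfies
$$\operatorname{tr}B\le s,\qquad \|B\|\le2\eta s+M\le3\eta s,\qquad \operatorname{tr}B^2\le3\eta s^2 .$$

Write $z=u-\mu=\xi_1+\dots+\xi_s$. The $\xi_j$ are independent and centered, with $\|\xi_j\|\le2$ and $E\|\xi_j\|^2\le1$. Denote their covariances by $B_j$. The terms of the expansion
$$\|z\|^2=\sum_j\|\xi_j\|^2+2\sum_{j<l}\langle\xi_j,\xi_l\rangle$$
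are pairwise uncorrelated. Hence $E\|z\|^2\le s$, and
$$\operatorname{Var}\|z\|^2\le4s+4\sum_{j<l}\operatorname{tr}(B_jB_l)\le4s+2\operatorname{tr}B^2\le7\eta s^2 .$$

**3. Several blocks.** Take independent copies $u_a=z_a+\mu$, $a=1,\dots,k$. For $a\ne b$, the product $\langle z_a,z_b\rangle$ has mean zero and variance $\operatorname{tr}B^2\le3\eta s^2$. By Chebyshev's inequality, each of the events
$$\|z_a\|^2>\left(1+\tfrac\delta2\right)s,\qquad \langle z_a,z_b\rangle>\tfrac\delta2s$$
has probability at most $28\eta/\delta^2<1/k^2$. There are at most $k^2$ such events, so some outcome avoids all of them.

For this outcome, $\|z_a\|\le\sqrt{2s}$ for all $a$. Replacing the $z_a$ by the $u_a$ changes each inner product, including the squared norms, by at most $2M\sqrt{2s}+M^2$. This is at most $\delta s/2$ once $s$ exceeds a bound depending only on $k$ and $\delta$. □
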